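# Distributed Adaptive Neural Interval Observers with Guaranteed Enclosure and Excitation-Free Width Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper constructs a distributed interval observer for a collectively detectable plant with $n$ states over a fixed, strongly connected graph. The unknown nonlinearity is modeled by bounded Lipschitz features and $p$ weights with a known norm bound. A known $\delta$ bounds the approximation error, the disturbance and the sensor noise. The features may depend on the aggregate output, which no node has to measure, and on the entire state if the plant is collectively matched and minimum phase. Every node encloses the state and the weights at all times, without a Metzler realization or node-wise matching. Only $O((n+p)\log(1/\delta))$ replay samples are ever stored, and none uses the true state. For collectively matched plants without imaginary zeros, the ultimate state widths are $O(\delta)$ with no excitation. If either condition fails, no observer can guarantee this for all features and inputs. For output-dependent features with a fixed Lipschitz constant, matched or not, each width is at every instant at most $O(n+p)$ times the sum of $\delta$ and the best centralized width. This comparison assumes undelayed forwarding of samples, a rank condition on the imaginary axis, and uncertainties within half of their bounds.

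## I. Introduction

A sensor that sees a few coordinates of a nonlinear plant can bound the others only with help from its neighbors and from a model. When part of the model is learned online, the bounds face two demands. They must be valid while the model is still wrong, and they should tighten as far as the data allow, even if the trajectory never becomes exciting. This paper asks how well both demands can be met at every node of a network.

For known linear dynamics, distributed interval observers exist under collective detectability and strong connectivity [2]; see also [3], and [4] for nonlinear discrete-time plants. These designs do not learn. The learning interval observers of [5]–[7] are centralized, as is the finite-excitation point observer of [8]. Set-membership theory describes the best possible bounds [9], but its distributed and data-selective versions in [10], [11] estimate parameters only.

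The closest work is that of Vu, Bach, Nguyen and Doan [1]. Their Theorem 1 gives ultimately bounded state and weight errors, and weight convergence when all residuals vanish. It requires a Hurwitz–Metzler realization of the network, a matching condition at each node, and a full-rank concurrent-learning stack [12] at each node, formed from the true state. Its ultimate bound grows with $\sup\|f\|$ and does not vanish with the approximation error. Their enclosure result, Theorem 2, assumes that the online neural models already bracket the nonlinearity.

This paper removes these four hypotheses and replaces boundedness by quantitative width estimates. *First*, enclosure and a finite replay stack are proved under collective detectability and a restriction on the arguments of the features (Theorem 1). That restriction is vacuous under the hypotheses of [1], and then, without delays, the widths fall exponentially to $O(\sqrt{n+p}\,\delta)$ with no excitation (Theorem 2 and Corollary 1). *Second*, ultimate widths $O(\delta)$ can be guaranteed without excitation exactly when the plant is collectively matched and has no imaginary zero, so unstable zeros are allowed (Theorem 3). *Third*, under the conditions listed in the abstract, each node is compared at every instant with the exact centralized estimator (Theorem 4). The loss is $O(n+p)$, and $O(\sqrt{n+p})$ for state-independent features. Observers with polynomially many continuous states or bits must lose a factor of order $\sqrt p$ (Proposition 1).

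These gains have a price relative to [1]. The nodes share one feature map, know bounds on the weights and on the approximation error, exchange matrices, forward finitely many samples, and solve convex programs online.

## II. Problem Formulation and Preliminaries

### A. Graph-Theoretic Preliminaries

The nodes are $i=1,\dots,N$. The adjacency matrix $\mathcal A=[a_{ij}]\ge0$ has zero diagonal, and $a_{ij}>0$ exactly when $i$ hears $j$. Let $\mathcal L$ be the Laplacian and write
$$\mathcal C_i(\xi):=\sum_j a_{ij}(\xi_j-\xi_i).$$
For a strongly connected graph there is $\pi>0$ with $\pi^\top\mathcal L=0$ and $\pi^\top\mathbf 1=1$. The eigenvalue $0$ of $\mathcal L$ is simple and the others have positive real part. For $t>0$, the matrix $e^{-\mathcal Lt}$ is stochastic with positive entries, and it tends to $\mathbf 1\pi^\top$.

The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and induced norms. Vector inequalities are componentwise.

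### B. Networked Nonlinear System

The plant is that of [1], with sensor noise added:
$$\dot x=Ax+Bf(x,u)+Ed,\qquad y_i=C_ix+v_i,\qquad x\in\mathbb R^n. \tag{1}$$
The matrices and the input $u$ are known, and all signals are measurable. Put $C:=\operatorname{col}\{C_i\}$, and let the rows of $\Pi$ be an orthonormal basis of the row space of $C$.

**Assumption 1:** Along the trajectory,
$$f(x,u)=\Phi(Sx,u)\theta+\rho \tag{2}$$
with an unknown constant $\theta\in\mathbb R^p$. For known $\delta,R>0$, the vector $\chi:=\operatorname{col}\{x(0),\theta\}$ satisfies $|\chi|\le R$, and $|\rho|,|d|,|v_i|\le\delta$ at all times. The known map $\Phi$ is continuous, with
$$\|\Phi\|\le\bar\Phi,\qquad R\,\|\Phi(h,u)-\Phi(\hat h,u)\|\le L|h-\hat h|.$$

A network $W^\top\phi$ corresponds to $\Phi=I\otimes\phi^\top$ and $\theta=\operatorname{vec}W$.

**Assumption 2:** $S=\operatorname{col}\{\Pi,T\}$, where $TB=0$ and $TA=FT+G\Pi$ for some $G$ and some Hurwitz $F$.

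The choice $T=0$ is always available, and it allows features of the aggregate output $Cx$. If $S$ is injective, features of the whole state are allowed, since $x=S^\dagger Sx$.

### C. Distributed Sensing and Communication

**Assumption 3:** The pair $(A,C)$ is detectable. The graph is fixed and strongly connected.

**Assumption 4:** Neighbors exchange their filter states continuously and without delay. A node may also issue a *sample*, which is passed from neighbor to neighbor and reaches every node in finite time.

Let $\mathcal T$ be the set of times at which some issued sample has not reached every node. Forwarding is *prompt* if $\mathcal T=\varnothing$, as on the delay-free links of [1].

**Definition 1:** The plant is *collectively matched* if $\ker CB=\ker B$. A number $\mu\in\mathbb C$ is a *zero* if $Cx=0$ and $(\mu I-A)x\in\operatorname{im}B$ for some complex $x\ne0$. The plant is *minimum phase* if all zeros have negative real part.

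The next lemma is the classical unknown-input construction [13].

**Lemma 1:** Let the plant be collectively matched, and put $H:=B(CB)^\dagger$ and $T_0:=I-HC$. Then $T_0B=0$ and $\operatorname{col}\{\Pi,T_0\}$ is injective. If no zero is imaginary, then $T_0A=F_0T_0+G_0\Pi$ for some $G_0$ and some $F_0$ without imaginary eigenvalues. If the plant is minimum phase, $F_0$ can be taken Hurwitz.

*Proof:* The matrix $(CB)^\dagger CB$ is the orthogonal projector onto $(\ker B)^\perp$, so $T_0B=0$. Injectivity follows from $x=T_0x+HCx$. If $T_0Ax=\mu x$ and $Cx=0$, then $(\mu I-A)x=-HCAx\in\operatorname{im}B$. Hence every unobservable mode of $(T_0A,C)$ is a zero, and some $F_0=T_0A-JC$ has the required spectrum. Take $G_0=(F_0H+J)C\Pi^\top$. ∎

For gains $K_i$ and $\kappa$, define
$$\mathcal M:=\operatorname{blkdiag}\{A-K_iC_i\}-\kappa\mathcal L\otimes I_n. \tag{3}$$
In the original coordinates, Assumptions 7 and 8 of [1] provide gains, matrices $H_i$ and $\mathcal P=\operatorname{blkdiag}\{P_i\}\succ0$ such that
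$$\mathcal M^\top\mathcal P+\mathcal P\mathcal M\prec0,\qquad P_iB=C_i^\top H_i\quad\text{for all }i. \tag{4}$$

**Lemma 2:** If (4) holds, the plant is collectively matched and minimum phase. Hence Assumption 2 holds with an injective $S$.

*Proof:* Since $B^\top P_iB=H_i^\top C_iB$, the equality $CBw=0$ forces $Bw=0$. Next let $x\neq0$, $Cx=0$ and $(\mu I-A)x=Bw$. For $X=\mathbf 1\otimes x$ one has $\mathcal MX=\mu X-\mathbf 1\otimes Bw$, and $x^*P_iBw=0$ for all $i$. Therefore $0>\operatorname{Re}X^*\mathcal P\mathcal MX=(\operatorname{Re}\mu)X^*\mathcal PX$. Lemma 1 gives the last claim. ∎

### D. Problem Statement

A solution of (1)–(2) on $[0,t]$ is *admissible* if it obeys the bounds of Assumption 1, with $\rho$ regarded as an arbitrary bounded signal. Consider all admissible solutions that produce the recorded $u,y_1,\dots,y_N$ on $[0,t]$. Let $[\underline x^*(t),\bar x^*(t)]$ and $[\underline\theta^*(t),\bar\theta^*(t)]$ be the smallest boxes that contain their final states and their weights. An observer that is valid for all admissible solutions cannot return smaller boxes, even if it is centralized and has unlimited memory.

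**Problem 1:** At each node, produce boxes that contain $x(t)$ and $\theta$ for all $t\ge0$, using finitely many samples. Bound their widths in terms of $\delta$ and of the centralized boxes.

The following notation is used throughout:
$$\bar p:=n+p,\qquad \tau:=2\sqrt{\bar p},\qquad \Gamma:=\tau(1+L\tau).$$

## III. Distributed Adaptive Neural Interval Observer

### A. Observer Architecture

Node $i$ keeps a compact convex set $\Theta_i(t)\subset\mathbb R^{\bar p}$ of candidates for $\chi$. It also keeps an estimate $\hat h_i$ of $Sx$ with an error bound $\beta_i$. Put
$$\Psi_i:=[\,0\;\;B\Phi(\hat h_i,u)\,]\in\mathbb R^{n\times\bar p},\qquad \varepsilon_i:=(\|B\|+\|E\|)\delta+\|B\|L\beta_i .$$

The *first layer* represents $x$ as $\xi_i+Z_i\chi$, up to an error of size $r_i$:
$$\begin{aligned}
\dot\xi_i&=A\xi_i+K_i(y_i-C_i\xi_i)+\kappa\,\mathcal C_i(\xi), &\xi_i(0)&=0,\\
\dot Z_i&=(A-K_iC_i)Z_i+\Psi_i+\kappa\,\mathcal C_i(Z), &Z_i(0)&=[I\;\;0],\\
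\dot r_i&=-\alpha r_i+\kappa\,\mathcal C_i(r)+\gamma(\varepsilon_i+\|K_i\|\delta), &r_i(0)&=\delta .
\end{aligned} \tag{5}$$
The first two lines are a network version of Kreisselmeier's filters [14], with the initial state treated as a parameter as in [15].

The *second layer* does the same for $\Pi x$, at a speed $\ell\ge1$. With $C_i':=C_i\Pi^\top$,
$$\begin{aligned}
\dot\xi_i'&=\Pi A\xi_i+\ell K_i'(y_i-C_i'\xi_i')+\ell\kappa'\mathcal C_i(\xi'),\\
\dot Z_i'&=\Pi(AZ_i+\Psi_i)-\ell K_i'C_i'Z_i'+\ell\kappa'\mathcal C_i(Z'),\\
\dot r_i'&=-\ell\alpha' r_i'+\ell\kappa'\mathcal C_i(r')+\gamma'(\varepsilon_i+\|A\|r_i+\ell\|K_i'\|\delta),
\end{aligned} \tag{6}$$
where $\xi_i'(0)=0$, $Z_i'(0)=[\Pi\;\;0]$ and $r_i'(0)=\delta$.

The state bounds in coordinate $k$ are
$$\bar x_{ik}:=\xi_{ik}+\max_{\hat\chi\in\Theta_i}(Z_i\hat\chi)_k+r_i,\qquad
\underline x_{ik}:=\xi_{ik}+\min_{\hat\chi\in\Theta_i}(Z_i\hat\chi)_k-r_i. \tag{7}$$
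Write $w_i:=|\bar x_i-\underline x_i|$. The weight bounds $\underline\theta_i,\bar\theta_i$ are the ranges of the last $p$ coordinates over $\Theta_i$.

Applied to the second layer, (7) gives a box for $\Pi x$. Denote its midpoint by $m_i$ and the length of its diagonal by $w_i'$. Choose $\alpha_F,\gamma_F>0$ with $\|e^{Ft}\|\le\gamma_Fe^{-\alpha_Ft}$. The loop is closed by
$$\begin{aligned}
\dot{\hat z}_i&=F\hat z_i+Gm_i, &\hat z_i(0)&=0,\\
\dot\varrho_i&=-\alpha_F\varrho_i+\gamma_F(\|G\|w_i'+\|TE\|\delta), &\varrho_i(0)&=\gamma_F\|T\|R,\\
\hat h_i&:=\operatorname{col}\{m_i,\hat z_i\}, &\beta_i&:=w_i'+\varrho_i .
\end{aligned} \tag{8}$$

### B. Cooperative Majorization

The matrix $\mathcal M$ need not be Metzler. It is enough that a scalar cooperative system on the same graph dominates it. The choice of gains below is the strong-coupling argument familiar from [16].

**Lemma 3:** Under Assumption 3 there are $K_i$ and $\kappa,\alpha,\gamma>0$ such that:

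1. $I\otimes A-\kappa\mathcal L\otimes I$ is Hurwitz on the invariant subspace $\mathcal U:=\{\zeta:\sum_j\pi_j\zeta_j=0\}$.
2. The $n\times n$ blocks of $e^{\mathcal Mt}$ satisfy
$$\|[e^{\mathcal Mt}]_{ij}\|\le\gamma e^{-\alpha t}[e^{-\kappa\mathcal Lt}]_{ij}\qquad\text{for all }t\ge0. \tag{9}$$

*Proof:* By detectability, choose $K_i$ so that $\bar A:=A-\sum_i\pi_iK_iC_i$ is Hurwitz. In the splitting $(\mathbf 1\otimes\mathbb R^n)\oplus\mathcal U$,
$$\mathcal M=\begin{bmatrix}\bar A&M_{12}\\M_{21}&M_{22}-\kappa\mathcal L_0\end{bmatrix},$$
where $-\mathcal L_0$ is Hurwitz and the $M_{jk}$ do not depend on $\kappa$. Add quadratic Lyapunov functions for $\bar A$ and $-\mathcal L_0$. At a point $(a,b)$, the sum has derivative at most $-|a|^2+c|a||b|-(\kappa-c)|b|^2$, with $c$ independent of $\kappa$. So $\mathcal M$ is Hurwitz for large $\kappa$. The eigenvalues in item 1 are those of $A$ minus $\kappa$ times the nonzero eigenvalues of $\mathcal L$, so item 1 also holds for large $\kappa$.

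Take $\alpha>0$ with $\mathcal M+\alpha I$ Hurwitz. For $t\ge1$, the entries of $e^{-\kappa\mathcal Lt}$ are bounded away from zero, which gives (9) on that range.

For $t\le1$, let $b_1:=\max_i\|A-K_iC_i-\kappa\mathcal L_{ii}I\|$ and $b_2:=\kappa\max_i\mathcal L_{ii}$. Comparison of power series gives
$$\|[e^{\mathcal Mt}]_{ij}\|\le e^{b_1t}[e^{\kappa\mathcal At}]_{ij}\le e^{(b_1+b_2)t}[e^{-\kappa\mathcal Lt}]_{ij},$$
where the second step uses $0\le\kappa\mathcal A\le b_2I-\kappa\mathcal L$ entrywise. ∎

The constants in (5) are those of Lemma 3. The primed constants in (6) come from the same lemma for the pair $(0,C\Pi^\top)$, which is observable because $C\Pi^\top$ is injective. The corresponding matrix (3) is denoted by $\mathcal M'$.

### C. Distributed Neural Adaptation

Each scalar output, in each layer, is a *channel*. For row $k$ of $C_i$ in the first layer, set
$$\sigma_i:=\delta+\|C_i\|r_i,\qquad \varphi^\top:=\frac{C_{ik}Z_i}{\sigma_i},\qquad b:=\frac{y_{ik}-C_{ik}\xi_i}{\sigma_i}.$$
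The second layer uses the primed quantities. Each channel has its own matrix $Q$, initially $R^{-2}I_{\bar p}$. Whenever $\varphi^\top Q^{-1}\varphi\ge4\bar p$, the node issues the sample $(\varphi,b)$ and updates
$$Q\leftarrow\Big(1-\frac1{2\bar p}\Big)Q+\frac1{2\bar p}\,\varphi\varphi^\top. \tag{10}$$
The candidate set is
$$\Theta_i(t):=\{\hat\chi:\ |\hat\chi|\le R,\ \ |b-\varphi^\top\hat\chi|\le1\text{ for every sample held by node }i\text{ at time }t\}.$$

Selecting rows by a leverage test is the idea behind the online coresets of Woodruff and Yasuda [17], and (10) is a fixed-step version of Khachiyan's rounding update [18]. The next lemma combines the two and serves only as a tool.

**Lemma 4:** If $\varphi(\cdot)$ is continuous and $|\varphi|\le\bar\varphi$, the channel issues at most $5\bar p\ln\max\{1,R\bar\varphi\}$ samples. For every time $s$ and every $\vartheta\in\mathbb R^{\bar p}$,
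$$|\varphi(s)^\top\vartheta|\le\tau\max\Big\{\frac{|\vartheta|}{R},\ \max_{s_l\le s}|\varphi(s_l)^\top\vartheta|\Big\}, \tag{11}$$
where the $s_l$ are the issuing times of the channel.

*Proof:* After an update, $Q\succeq\varphi\varphi^\top/(2\bar p)$, so the test value is at most $2\bar p$. By continuity, the next issuing time is well defined and strictly later. An update multiplies $\det Q$ by at least
$$\Big(1-\frac1{2\bar p}\Big)^{\bar p}\Big(1+\frac{4\bar p}{2\bar p-1}\Big)\ge\frac32 .$$
The matrix $Q$ is always a convex combination of $R^{-2}I$ and the issued matrices $\varphi\varphi^\top$. Hence $\det Q$ grows in total by a factor of at most $\max\{1,R\bar\varphi\}^{2\bar p}$. The count follows from $2/\ln(3/2)<5$.

The same convex combination shows that $\vartheta^\top Q\vartheta$ is at most the square of the maximum in (11). Finally, with $Q$ taken after any update at time $s$,
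$$(\varphi^\top\vartheta)^2\le(\varphi^\top Q^{-1}\varphi)(\vartheta^\top Q\vartheta)\le4\bar p\,\vartheta^\top Q\vartheta.$$
∎

## IV. Stability and Interval-Enclosure Analysis

Assumptions 1–4 are in force. The letter $c$ denotes positive constants that depend only on $A,B,E,C_i,T,F,G$, the graph, and the constants fixed in (8) and Lemma 3. They do not depend on $p,\Phi,L,R,\delta,\ell$ or on any signal.

### A. Interval Preservation and Boundedness

**Theorem 1:** For every $\ell\ge1$, the observer is defined on $[0,\infty)$. For all $i$ and all $t\ge0$,
$$\chi\in\Theta_i(t),\qquad \underline x_i(t)\le x(t)\le\bar x_i(t),\qquad |Sx(t)-\hat h_i(t)|\le\beta_i(t).$$
The whole network issues at most $c\,\bar p\ln\big(2+R(1+\bar\Phi)/\delta\big)$ samples.

*Proof:* While the sets $\Theta_i$ are fixed and nonempty, the right-hand sides of (5), (6) and (8) are globally Lipschitz in the observer state. The radii are nonnegative, because their equations are cooperative with nonnegative inputs. Since $\mathcal M$ and $\mathcal M'$ are Hurwitz,
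$$\|Z_i\|+\|Z_i'\|\le c(1+\bar\Phi). \tag{12}$$
Every channel therefore has $|\varphi|\le c(1+\bar\Phi)/\delta$, and Lemma 4 gives the sample count on any interval of existence. In particular, the solution continues for as long as all $\Theta_i$ are nonempty.

Define
$$e_i:=x-\xi_i-Z_i\chi,\qquad e_i':=\Pi x-\xi_i'-Z_i'\chi,$$
$$\rho_i:=B\big[(\Phi(Sx,u)-\Phi(\hat h_i,u))\theta+\rho\big]+Ed .$$
The stacked errors start at zero and satisfy
$$\dot e=\mathcal Me+\operatorname{col}\{\rho_i-K_iv_i\},\qquad
\dot e'=\ell\mathcal M'e'+\operatorname{col}\{\Pi(Ae_i+\rho_i)-\ell K_i'v_i\}. \tag{13}$$

Let $[0,t^*)$ be the maximal interval on which the solution exists with $|e_i|<r_i$ and $|e_i'|<r_i'$ for all $i$. These inequalities hold at time $0$. Whenever they hold, an issued sample is satisfied by $\chi$, because
$$b-\varphi^\top\chi=(C_{ik}e_i+v_{ik})/\sigma_i$$
in the first layer, and likewise in the second. Thus $t^*>0$, and on $[0,t^*)$ we have $\chi\in\Theta_i$. Consequently (7) encloses $x$, and $|\Pi x-m_i|\le w_i'$.

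By Assumption 2, $\frac{d}{dt}Tx=FTx+G\Pi x+TEd$. So (8) gives $|Tx-\hat z_i|\le\varrho_i$. It follows that $|Sx-\hat h_i|\le\beta_i$ and $|\rho_i|\le\varepsilon_i$.

Now apply variation of constants to (13) and to the radius equations. By (9),
$$|e_i(t)|\le r_i(t)-\delta e^{-\alpha t},\qquad |e_i'(t)|\le r_i'(t)-\delta e^{-\ell\alpha't}\qquad(t<t^*).$$
If $t^*$ were finite, both strict inequalities would still hold at $t^*$, and any samples issued then would be satisfied by $\chi$. The solution would continue past $t^*$ with strict inequalities, contradicting maximality. ∎

To estimate widths, let $D_i(t):=\frac12(\Theta_i(t)-\Theta_i(t))$. Then
$$\bar x_{ik}-\underline x_{ik}=2r_i+2\max_{\vartheta\in D_i}|(Z_i\vartheta)_k|. \tag{14}$$
If $t\notin\mathcal T$ and $\vartheta\in D_i(t)$, then $|\vartheta|\le R$, and $|\varphi^\top\vartheta|\le1$ for every sample issued anywhere up to time $t$. By (11),
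$$|C_jZ_j(s)\vartheta|\le c\tau\sigma_j(s),\qquad |C_j'Z_j'(s)\vartheta|\le c\tau\sigma_j'(s)\qquad\text{for all }j\text{ and }s\le t. \tag{15}$$
Thus the finite stack accounts for every past instant at every node.

Fix $\lambda>0$ such that $2\lambda$ is smaller than $\alpha,\alpha',\alpha_F$ and the stability margins in item 1 of Lemma 3 for both layers. Put
$$\|g\|_t:=\sup_{0\le s\le t}e^{-\lambda(t-s)}|g(s)|.$$
If $\dot q=\ell_0Yq+g$, with $\ell_0\ge1$ and $\|e^{Yt}\|\le ce^{-2\lambda t}$, then variation of constants gives
$$\|q\|_t\le ce^{-\lambda t}|q(0)|+\frac{c}{\ell_0}\|g\|_t. \tag{16}$$
Define $\mathcal B(t):=\max_i\|\beta_i\|_t$ and $\Delta(t):=\delta+L\mathcal B(t)$. Then $\|\mathcal B\|_t=\mathcal B(t)$ and $\|\Delta\|_t=\Delta(t)$. Applying (16) to the radii yields
$$\|r_i\|_t+\|\sigma_i\|_t\le c\Delta(t),\qquad \|r_i'\|_t+\|\sigma_i'\|_t\le c\big(\delta+\Delta(t)/\ell\big). \tag{17}$$

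The next lemma shows that any ambiguity left at one node is almost a plant motion that is almost invisible to all the sensors.

**Lemma 5:** Let $t\notin\mathcal T$ and $\vartheta=\operatorname{col}\{\vartheta^x,\vartheta^\theta\}\in D_i(t)$. Put $\zeta_j(s):=Z_j(s)\vartheta$ and $\bar\zeta:=\sum_j\pi_j\zeta_j$. Then on $[0,t]$,
$$\dot{\bar\zeta}=A\bar\zeta+B\Phi(Sx,u)\vartheta^\theta+\eta,\qquad\bar\zeta(0)=\vartheta^x, \tag{18}$$
where
$$|\eta(s)|+|C\bar\zeta(s)|+\max_j|\zeta_j(s)-\bar\zeta(s)|\le c\tau\Delta(s). \tag{19}$$

*Proof:* Let $\Psi:=[\,0\;\;B\Phi(Sx,u)\,]$. By (5),
$$\dot\zeta_j=A\zeta_j+\kappa\,\mathcal C_j(\zeta)+\Psi\vartheta+\eta_j,\qquad \eta_j:=(\Psi_j-\Psi)\vartheta-K_jC_j\zeta_j .$$
Theorem 1 gives $|(\Psi_j-\Psi)\vartheta|\le\|B\|L\beta_j$. Together with (15) and (17), this yields $\|\eta_j\|_s\le c\tau\Delta(s)$. Averaging with the weights $\pi_j$ gives (18), with $\eta=\sum_j\pi_j\eta_j$.

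The vector $\operatorname{col}\{\zeta_j-\bar\zeta\}$ lies in $\mathcal U$ and starts at zero. It follows the Hurwitz system in item 1 of Lemma 3, with input $\operatorname{col}\{\eta_j-\eta\}$. So (16) bounds it by $c\tau\Delta(s)$. Finally, $C_j\bar\zeta=C_j\zeta_j-C_j(\zeta_j-\bar\zeta)$. ∎

**Theorem 2:** There is a constant $c_0$, of the same kind as $c$, such that the condition
$$\ell\ge\max\{1,c_0\tau L\} \tag{20}$$
implies, for all $t\ge0$,
$$\mathcal B(t)\le c\tau\delta+cR\|T\|e^{-\lambda t}+cR(1+\bar\Phi)\|\mathbb 1_{\mathcal T}\|_t. \tag{21}$$
The last term is zero under prompt forwarding and tends to zero in every case. All state and weight widths are bounded.

*Proof:* Let $t\notin\mathcal T$ and $\vartheta\in D_i(t)$, and put $\zeta_j':=Z_j'\vartheta$. In the notation of Lemma 5,
$$\dot\zeta_j'=\ell\kappa'\mathcal C_j(\zeta')+\Pi(A\bar\zeta+\Psi\vartheta)+\Pi\big[A(\zeta_j-\bar\zeta)+(\Psi_j-\Psi)\vartheta\big]-\ell K_j'C_j'\zeta_j'.$$
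The second term is the same at all nodes, so it does not affect their disagreement. The third has $\|\cdot\|_t$ at most $c\tau\Delta(t)$. By (15) and (17),
$$\|C_j'\zeta_j'\|_t\le c\tau(\delta+\Delta(t)/\ell).$$
The disagreement starts at zero. Hence (16), with $\ell_0=\ell$, gives
$$|\zeta_j'(t)-\bar\zeta'(t)|\le c\tau(\delta+\Delta(t)/\ell),\qquad \bar\zeta':=\sum_j\pi_j\zeta_j'.$$
The same bound then holds for each $C_j'\bar\zeta'(t)$. Since $C\Pi^\top$ is injective, it holds for $\bar\zeta'(t)$, and therefore for $\zeta_i'(t)$.

For $t\in\mathcal T$, use (12) instead. In both cases, (17) and the primed version of (14) give
$$w_i'(t)\le c\tau\delta+\frac{c\tau L}{\ell}\mathcal B(t)+cR(1+\bar\Phi)\mathbb 1_{\mathcal T}(t).$$
By (8) and (16),
$$\mathcal B(t)\le c\max_i\|w_i'\|_t+c\delta+cR\|T\|e^{-\lambda t}.$$
Thus $\mathcal B(t)$ is at most $c_1\tau L\mathcal B(t)/\ell$ plus the right side of (21), for some constant $c_1$. Since $\mathcal B(t)$ is finite, the choice $c_0=2c_1$ proves (21). Boundedness follows from (12), (14), (17) and $|\hat\chi|\le R$ on $\Theta_i$. ∎

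Condition (20) is assumed from now on. No gain depends on $\delta$ or $\bar\Phi$.

**Corollary 1:** Let $S$ be injective. This can be arranged for every collectively matched minimum-phase plant, and so under the hypotheses of [1, Theorem 1]. Then the box with corners $S^\dagger\hat h_i\pm\|S^\dagger\|\beta_i\mathbf 1$ contains $x(t)$ for all $t\ge0$. Under prompt forwarding, its width is at most
$$c\sqrt{n+p}\;\delta+cRe^{-\lambda t}.$$

*Proof:* Combine Lemmas 1 and 2 with Theorems 1 and 2. ∎

### B. Ultimate Widths and Weight Convergence

**Theorem 3:**

1. If the plant is collectively matched and has no imaginary zero, then for every admissible trajectory and every node,
$$\limsup_{t\to\infty}w_i(t)\le c\,\Gamma\delta .$$
2. Otherwise, take $p=R=1$ and $\Phi(h,u)=u$ with $|u|\le1$. For every sufficiently small $\delta$ there is an input such that, when all measurements are zero,
$$\limsup_{t\to\infty}|\bar x^*(t)-\underline x^*(t)|\ge\sqrt\delta/c.$$

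*Proof:* 1) Only finitely many samples are issued. So $\mathcal T$ is bounded, and all $D_i(t)$ eventually equal one set $D_\infty$. By (21), $\Delta$ is bounded and $\limsup\tau\Delta\le c\Gamma\delta$.

For $\vartheta\in D_\infty$, Lemma 5 applies with arbitrarily large $t$. Hence (18) and (19) hold on all of $[0,\infty)$. With the matrices of Lemma 1, the signal $z:=T_0\bar\zeta$ satisfies
$$\dot z=F_0z+G_0\Pi\bar\zeta+T_0\eta .$$
The forcing is at most $c\tau\Delta$, and $z$ is bounded by (12). Since $F_0$ has no imaginary eigenvalue, we may integrate its stable part forward from $0$ and its unstable part backward from infinity. For some $\lambda_0>0$, this gives
$$|z(t)|\le cRe^{-\lambda_0t}+c\int_0^\infty e^{-\lambda_0|t-s|}\,\tau\Delta(s)\,ds .$$
The right side is independent of $\vartheta$, and its upper limit is at most $c\Gamma\delta$. The claim follows from $\bar\zeta=z+HC\bar\zeta$, together with (19), (17) and (14).

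2) In each case we exhibit two admissible solutions, with $\theta=\pm\frac12$, $\rho=0$, $d=0$ and $v_i=-C_ix$.

Suppose that $CBw=0$ and $Bw\neq0$, where $|w|=1$. Take $u=w\cos\omega t$ and
$$x=\theta\operatorname{Re}\big[(\mathrm i\omega I-A)^{-1}Bw\,e^{\mathrm i\omega t}\big]=\theta\,\omega^{-1}Bw\sin\omega t+O(\omega^{-2}).$$
Then $|Cx|\le c\omega^{-2}$. For $\omega=\sqrt{c/\delta}$ and small $\delta$, both solutions are admissible, and their amplitude is of order $\sqrt\delta$.

Suppose instead that $Cx_0=0$ and $(\mathrm i\omega I-A)x_0=Bw$, with $x_0\ne0$ and $\omega$ real. Multiply $(x_0,w)$ by a complex number so that $|x_0|,|w|\le1$ and $\operatorname{Re}x_0\ne0$. Then $u=\operatorname{Re}(we^{\mathrm i\omega t})$ and $x=\theta\operatorname{Re}(x_0e^{\mathrm i\omega t})$ give zero output, with a positive amplitude that does not depend on $\delta$. ∎

For plants outside item 1, one collectively exciting window can replace the structural conditions.

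**Corollary 2:** Let forwarding be prompt. Suppose that, for some $g>0$, every solution of $\dot\zeta=A\zeta+B\Phi(Sx,u)\upsilon$ with constant $\upsilon\in\mathbb R^p$ satisfies
$$\max_{[t_0,t_1]}|C\zeta|\ge g|\upsilon|. \tag{22}$$
Put $\epsilon_\theta:=(\Gamma\delta+\tau LR\|T\|e^{-\lambda t_0})/g$. Then, for $t\ge t_1$, the weight part of every point of $\Theta_i(t)$ is within $c'\epsilon_\theta$ of $\theta$, and
$$\limsup_{t\to\infty} w_i(t)\le c\Gamma\delta+c'\bar\Phi\epsilon_\theta.$$
Here $c'$ may also depend on $t_1-t_0$.

Suppose in addition that $L=0$ and that $\rho,d,v_i$ vanish. Then, for all sufficiently small $\delta$, the equations $\varphi^\top\hat\chi=b$ of the first-layer samples issued by time $t_1$ determine $\theta$ exactly.

*Proof:* Let $\vartheta\in D_i(t)$. On $[t_0,t_1]$, the solution of (18) differs by at most $c'\tau\sup_{[t_0,t_1]}\Delta$ from the solution with $\eta=0$ and the same value at $t_0$. So (19), (21) and (22) give $|\vartheta^\theta|\le c'\epsilon_\theta$. By (5),
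$$|Z_i(t)\vartheta|\le cRe^{-\alpha t}+c\bar\Phi|\vartheta^\theta|,$$
and (14) gives the state bound.

In the second situation, $e\equiv0$ by (13), so $\chi$ solves the stated equations. The $Z_j$ do not depend on $\delta$. Let $\mathcal N$ be the common kernel of all $C_jZ_j(s)$ with $s\le t_1$. On $\mathcal N^\perp$ we have $\max_{j,s}|C_jZ_j(s)\vartheta|\ge g'|\vartheta|$ for some $g'>0$.

If $\vartheta\in\mathcal N^\perp$ is orthogonal to all these issued rows, then (11) and (17) give $g'|\vartheta|\le c\tau\delta|\vartheta|/R$. For small $\delta$ this forces $\vartheta=0$. The rows therefore span $\mathcal N^\perp$ and determine $\chi$ modulo $\mathcal N$. For $\vartheta\in\mathcal N$, every $\eta_j$ in the proof of Lemma 5 vanishes on $[0,t_1]$. Hence $C\bar\zeta=0$ there, and (22) gives $\vartheta^\theta=0$. ∎

### C. Comparison with the Centralized Optimum

The next result needs no matching, no condition on the zeros and no excitation.

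**Theorem 4:** Let $T=0$ and $\delta\le R$, let forwarding be prompt, and suppose that
$$\operatorname{rank}[\,\mathrm i\omega I-A\;\;B\;\;E\,]=n\qquad\text{for all real }\omega. \tag{23}$$
Suppose also that the actual trajectory has $|\chi|\le R/2$ and $|\rho|,|d|,|v_j|\le\delta/2$. Then, for every node $i$ and every $t\ge0$,
$$\bar x_i-\underline x_i\le c\,\Gamma\big[(1+L)(\bar x^*-\underline x^*)+\delta\mathbf 1\big],\qquad
\bar\theta_i-\underline\theta_i\le c\,\Gamma(1+L)(\bar\theta^*-\underline\theta^*). \tag{24}$$

*Proof:* By (21), $\tau\Delta\le c\Gamma\delta$ at all times. Fix $t$ and $\vartheta\in D_i(t)$, and take $\bar\zeta$ and $\eta$ from Lemma 5. We turn $\bar\zeta$ into two admissible solutions that produce the recorded measurements.

By (23), there is $J$ such that $A+[B\;E]J$ has no imaginary eigenvalue. Extend $\eta$ by zero outside $[0,t]$. The equation
$$\dot z=(A+[B\;E]J)z-\eta$$
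has a solution that is bounded on $\mathbb R$, with $|z|\le c\sup|\eta|\le c\Gamma\delta$. Put $\zeta:=\bar\zeta+z$ and $\operatorname{col}\{\rho_\zeta,d_\zeta\}:=Jz$. On $[0,t]$,
$$\dot\zeta=A\zeta+B\big(\Phi(Sx,u)\vartheta^\theta+\rho_\zeta\big)+Ed_\zeta,$$
$$|\rho_\zeta|+|d_\zeta|+|C\zeta|+|\zeta-Z_i\vartheta|\le c\Gamma\delta. \tag{25}$$
Moreover, $|\operatorname{col}\{\zeta(0),\vartheta^\theta\}|\le R+c\Gamma\delta\le c\Gamma R$.

For $\epsilon>0$, define
$$x^\pm:=x\pm\epsilon\zeta,\quad \theta^\pm:=\theta\pm\epsilon\vartheta^\theta,\quad d^\pm:=d\pm\epsilon d_\zeta,\quad v_j^\pm:=v_j\mp\epsilon C_j\zeta,$$
$$\rho^\pm:=\rho\pm\epsilon\rho_\zeta+\big(\Phi(Sx,u)-\Phi(Sx^\pm,u)\big)\theta^\pm .$$
Substitution shows that these signals solve (1)–(2) with the recorded $u$ and $y_j$.

Take $\epsilon=1/(c_2(1+L)\Gamma)$, with $c_2$ large. Then $|\operatorname{col}\{x^\pm(0),\theta^\pm\}|\le R$ and $|d^\pm|,|v_j^\pm|\le\delta$. Since $T=0$, we have $|S\zeta|\le c|C\zeta|$, and so
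$$|\rho^\pm|\le\frac\delta2+\epsilon c(1+L)\Gamma\delta\le\delta .$$
Both solutions are therefore admissible. It follows that
$$2\epsilon|\zeta_k(t)|\le\bar x_k^*-\underline x_k^*,\qquad 2\epsilon|\vartheta_k^\theta|\le\bar\theta_k^*-\underline\theta_k^*$$
for each coordinate $k$. Maximize over $\vartheta\in D_i(t)$ and use (14), (17) and (25). ∎

For $L=0$, the factor in (24) is $c\sqrt{n+p}$. The next proposition shows that two broad classes of observers cannot achieve a smaller order. It adapts the nearly orthogonal vector argument used for sketching lower bounds (see [17]), with DeVore's vectors [19]. By the *memory* of an observer at time $t$ we mean a quantity that, together with the later signals, determines its later intervals.

**Proposition 1:** Consider the single-node plant
$$\dot x_1=x_2,\qquad \dot x_2=-x_1-2x_2+u^\top\theta+\rho+d,\qquad y=x_2+v,$$
with $|u|\le1$, $R=1$ and $\delta\le p^{-1/2}$. Suppose that an observer is valid for all admissible solutions, and that for every input it satisfies
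$$\bar x_1-\underline x_1\le\Lambda(\bar x_1^*-\underline x_1^*+\delta)$$
when $y\equiv0$. Fix an integer $K\ge1$. Suppose that the memory consists either of at most $p^K$ bits, or of at most $p^K$ real numbers that depend continuously on the past input in the supremum norm. Then $\Lambda\ge\sqrt p/(cK)$ for all sufficiently large $p$.

*Proof:* Choose a prime $q\in[\sqrt p/2,\sqrt p]$. Consider the polynomials of degree at most $2K$ over $\mathbb F_q$. The normalized indicators of their graphs are $M=q^{2K+1}$ unit vectors $\nu_j\in\mathbb R^p$, with pairwise inner products between $0$ and $\mu_0:=2K/q$. For large $p$, we have $M>p^K$ and $\mu_0<1$.

Let $\mathcal D:=(d/dt+1)^2$. Fix a smooth $\psi_1\ne0$, supported in $(0,1)$, with $|\dot\psi_1|,|\mathcal D\psi_1|\le1$. Let $\psi_2$ be a smooth ramp that vanishes for $t\le0$ and eventually equals $\frac12$, slow enough that $|\dot\psi_2|\le\mu_0$ and $|\mathcal D\psi_2|\le1$. Choose $t_0\ge0$ with $\|e^{At}\|\le\delta$ for $t\ge t_0$, and put $t_1:=t_0+M$.

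For $z\in[0,1]^M$ and an index $k$, apply $u=\mathcal DU$, where
$$U(t):=\sum_{j=1}^Mz_j\,\psi_1(t-t_0-j+1)\,\nu_j+\psi_2(t-t_1)\,\nu_k .$$
With zero initial state and $\rho=d=0$, the solution is $x_1=U^\top\theta$, $x_2=\dot U^\top\theta$. After $t_0$, every admissible solution with the same $\theta$ is within $c\delta$ of this one. Let $y\equiv0$, and consider the end of the ramp.

- If $z_k=1$, the $k$th pulse forces $|\nu_k^\top\theta|\le c\delta$. The optimal width is then at most $c\delta$, and the observer's width is at most $c\Lambda\delta$.
- If $z_k=0$, both $\theta=\pm(\delta/\mu_0)\nu_k$ give $|x_2|\le\delta$ throughout. They are consistent with the record, so the observer's width is at least $\delta/\mu_0$.

Assume that $c\Lambda<1/\mu_0$. Then two vectors whose $k$th entries are $1$ and $0$ must leave different memories at time $t_1$. The vertices of the cube give $2^M$ distinct memories, which excludes $p^K$ bits.

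For continuous memory, map a point $z$ on the boundary of $[-1,1]^M$ to the memory left by its positive part. This continuous map separates every antipodal pair. By the Borsuk–Ulam theorem, the memory has dimension at least $M>p^K$, again a contradiction. Hence $c\Lambda\ge1/\mu_0\ge\sqrt p/(4K)$. ∎

**Remark 1:** The continuous class contains observers of polynomial order given by locally Lipschitz differential equations. The observer of Section III stores real numbers and has jumps, so it belongs to neither class. Proposition 1 is a comparison with those classes, and not a lower bound for all hybrid observers.

## V. Examples

The examples below are checked analytically. No simulation is reported.

### A. The Network of Vu et al.

The example in [1] has $B=I_4$ and five scalar sensors on a directed ring, measuring $x_1,x_2,x_3,x_4,x_1$. Condition (4) cannot hold, because $P_iB$ has rank four and $C_i^\top H_i$ has rank at most one. Theorem 1 of [1] therefore does not cover this example.

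Here $C$ is injective. The plant is collectively matched, has no zeros and satisfies (23), and $T=0$ already allows features of the whole state. Theorems 1–3 and Corollary 1 thus apply along any trajectory that satisfies Assumption 1. So does Theorem 4, under its conditions on forwarding and on the sizes of the uncertainties.

### B. A Nonminimum-Phase Plant

Let two mutually connected nodes measure $x_1$ and $x_3$ in
$$\dot x_1=x_2+f_1,\qquad \dot x_2=x_1+x_2,\qquad \dot x_3=f_2,$$
where $f$ depends on $(x_1,x_3,u)$. Neither local pair is detectable, the aggregate pair is observable, and $CB=I$. The only zero is $\mu=1$, so (4) fails by Lemma 2.

Suppose that $f$ is treated merely as an unknown input bounded by one, with $|x(0)|\le1$. For every $t$, the signals
$$x_1=x_3=f_2=0,\qquad x_2(s)=-f_1(s)=\pm e^{s-t}$$
give zero outputs on $[0,t]$. On the zero record, any observer that is valid for this description has width at least $2$ at all times.

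Under Assumption 1, Theorem 3 instead gives ultimate width at most $c\Gamma\delta$, with no excitation. Learning is therefore essential for this plant.

## VI. Conclusion

This paper obtained guaranteed distributed enclosures of the state and the neural weights from a finite replay stack that does not use the true state. It requires known uncertainty bounds and a common Lipschitz feature map satisfying Assumption 2. It identified the plants for which ultimate widths of order $\delta$ need no excitation. Under the hypotheses of Theorem 4, it also compared every node with the exact centralized estimator at every instant.

Two questions remain open here. One is whether the factor of order $p$ for $L>0$ can be lowered to $\sqrt p$ with gains independent of $\delta$. The other is how to treat features whose arguments fall outside Assumption 2.
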